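\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\dU}{\dot{\mathbf{U}}}
\newcommand{\dD}{\dot{\mathbf{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{datamodel}{Data Model}
\newtheorem{requirement}{Requirement}

\begin{document}
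\title{A Short Proof of the Guarantees for Subspace Clustering
Using Optimal Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rahmani showed that Matrix Factorization based Clustering (MFC) and
Innovation Pursuit (iPursuit) produce a good adjacency matrix for heavily
intersecting subspaces, provided that the innovative components of the
subspaces are incoherent. This paper gives a short, self-contained proof of
that guarantee in its deterministic, semi-random and fully random forms.
The smallest singular value of a cluster is replaced by a statistic of a
single data point, which is exactly chi-squared for Gaussian data. As a
result, no matrix concentration inequality and no estimate of random
principal angles is needed. A scalar Chernoff bound is enough, and it gives
weaker sufficient conditions and smaller failure probabilities. We also
correct a boundary case of the deterministic statement.
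\end{abstract}

\section{Introduction}
In subspace clustering, one is given points from a union of unknown linear
subspaces and must group them by subspace. MFC and iPursuit do this by
attaching an optimal direction to each point. The inner products of that
direction with the data are used as the weights of a graph. The main result
of Rahmani~\cite{rahmani} says that these weights favor the correct cluster
when the parts of the subspaces outside their common intersection are far
apart. It is stated for arbitrary data, for Gaussian data in fixed
subspaces, and for Gaussian data in random subspaces
\cite[Theorems 2, 3 and 4]{rahmani}.

\noindent\textbf{Summary of contributions:}

\noindent$\bullet$
The deterministic guarantee is proved in a few lines (Theorem~\ref{thm:det}).
This part streamlines the argument of~\cite{rahmani} and uses the same test
vector, so no new idea is claimed for it. We show that the printed statement
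can fail when its hypothesis holds with equality, and we repair it.

\noindent$\bullet$
The probabilistic guarantees, which account for most of the original proof,
are obtained by a different and elementary route. Every random quantity
that we bound is compared with a scalar chi-squared variable.

\noindent$\bullet$
The shorter proof gives more (Theorem~\ref{thm:rand}). A cluster may have as
few points as its dimension, and the coherence term for random subspaces is
linear, instead of quadratic, in the dimension of the innovative components.
The statements of~\cite{rahmani} follow with their printed constants
(Corollary~\ref{cor:orig}).

\subsection{Notation and Definitions}
We mostly keep the notation of~\cite{rahmani}. The data matrix
$\bD\in\mathbb{R}^{M_1\times M_2}$ has nonzero columns $\bd_i$. We write
$\|\cdot\|_p$ for the $p$-norm of a vector, where $1\le p<\infty$, and
$\|\cdot\|$ for the spectral norm of a matrix. The symbol $\chi^2_\nu$ stands
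for a chi-squared variable with $\nu$ degrees of freedom.

\subsection{Data Model}
\begin{datamodel}[\cite{rahmani}]
The columns of $\bD$ are partitioned into $m\ge2$ clusters
$\bD_1,\dots,\bD_m$ of $n$ points each. Cluster $\bD_j$ spans a subspace
$\calS_j$ of dimension $r$. Any two of these subspaces meet in the same
subspace $\calS$, of dimension $s<r$. The innovative component
$\dot\calS_j=\calS_j\cap\calS^\perp$ has dimension $q=r-s$.
\end{datamodel}

This model is assumed throughout. Note that $M_2=mn$ and $q\le r\le n$.
Let $\bS$ and $\dU_j$ be orthonormal bases of $\calS$ and $\dot\calS_j$, and
put $\dD_j=\dU_j^T\bD_j$. If $k_i$ denotes the cluster of $\bd_i$, we can
write
\[
\bd_i=\bS\alpha_i+\dU_{k_i}\beta_i,\qquad
\alpha_i\in\mathbb{R}^s,\quad\beta_i\in\mathbb{R}^q .
\]

\section{Related Work}
MFC comes from motion segmentation~\cite{boult,costeira}, where its
adjacency matrix was shown to be block diagonal for independent subspaces.
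Rahmani and Atia introduced iPursuit~\cite{ipursuit,dsc}. Li, Rahmani and
Li~\cite{li} gave conditions under which it makes no false connection,
assuming that no subspace lies in the sum of the others. Rahmani and
Li~\cite{leverage} related the quadratic direction search to leverage
scores. They bounded its optimal value with a projected data point, a device
that is also used in~\cite{rahmani} and here.

The closest work is~\cite{rahmani}, and we know of no other proof of its
guarantees. For Gaussian data, it controls the extreme singular values of
each cluster through the noncommutative Bernstein inequality, a truncation
and a fourth-moment computation (Lemmas 9 and 12 there). For random
subspaces, it controls principal angles through concentration on the sphere
(Lemmas 11 and 13 there). All of this is removed below. We keep only the
chi-squared tail bound of Laurent and Massart~\cite{laurent}, and we include
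its proof.

The ingredients that we use are classical. The computation in
Lemma~\ref{lm:chi} is the one behind the law of Hotelling's $T^2$
\cite[Section 3.2]{muirhead}. Chernoff bounds for random projections appear
in~\cite{dasgupta}, and their comparison with the Gaussian case by Jensen's
inequality is a standard device.

\subsection{A Brief Overview of iPursuit and MFC}
An optimal direction $\bc_i^*$ for $\bd_i$ is a solution of
\begin{equation}\label{eq:opt}
\min_{\bc}\ \|\bD^T\bc\|_p\quad\text{subject to}\quad\bc^T\bd_i=1 .
\end{equation}
The $i$th column of the adjacency matrix $\bA$ is $|\bD^T\bc_i^*|$, with
absolute values taken entrywise. The case $p=1$ is iPursuit. For $p=2$,
$\bD^T\bc_i^*$ is the shortest vector in the row space of $\bD$ whose $i$th
entry is $1$. It is therefore a multiple of the $i$th column of the
orthogonal projector $\bV\bV^T$ onto that space. Thus $p=2$ gives the MFC
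matrix $|\bV\bV^T|$, up to a scaling of its columns
\cite[Lemma 1]{rahmani}.

\section{Analyzing the Adjacency Matrix}
The quality of $\bA$ is measured by a parameter $\kappa>1$.

\begin{requirement}[\cite{rahmani}]\label{req}
For every $i$,
\[
\frac{\kappa}{m-1}\sum_{j:\,k_j\ne k_i}\bA(j,i)^p
<\sum_{j:\,k_j=k_i}\bA(j,i)^p .
\]
\end{requirement}

Equivalently, $\rho_i>\theta$ for every $i$, where
\[
\rho_i=\frac{\|\bD_{k_i}^T\bc_i^*\|_p^p}{\|\bD^T\bc_i^*\|_p^p},\qquad
\theta=\frac{\kappa}{\kappa+m-1}\in\Big(\frac1m,1\Big).
\]
The number $\rho_i$ is the share of column $i$ that falls in the correct
cluster.

\section{Theoretical Studies}
This section states the results. Their proofs are in the appendices.

\begin{definition}
As in~\cite{rahmani}, let $\phi=\max_{j\ne k}\|\dU_j^T\dU_k\|$ and
\begin{align*}
\Delta_{\min}&=\min_j\ \min_{\bu\in\calS_j,\ \|\bu\|_2=1}\|\bD_j^T\bu\|_p^p,\\
\dot\Delta_{\max}&=\max_j\ \max_{\bu\in\mathbb{R}^q,\ \|\bu\|_2=1}
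\|\dD_j^T\bu\|_p^p .
\end{align*}
We also put $L(x)=1+(m-1)x$ and
\[
Z_i=\min\big\{\|\bD_{k_i}^T\bc\|_p^p:\
\bc\in\calS_{k_i},\ \bc^T\bd_i=\|\bd_i\|_2\big\}.
\]
\end{definition}

The statistic $Z_i$ is a version of $\Delta_{\min}$ for a single data point.
All the guarantees come from the following inequality.

\begin{lemma}\label{lm:key}
For every vector $\bu$ with $\bu^T\bd_i\ne0$,
\begin{equation}\label{eq:key}
\rho_i\ \ge\ \frac{|\bu^T\bd_i|^p}{\|\bd_i\|_2^p}\cdot
\frac{Z_i}{\|\bD^T\bu\|_p^p}.
\end{equation}
\end{lemma}

\subsection{The Deterministic Guarantee}
\begin{theorem}[cf.\ {\cite[Theorem 2]{rahmani}}]\label{thm:det}
If
\begin{equation}\label{eq:det}
\min_i\frac{\|\beta_i\|_2^p}{\|\bd_i\|_2^p}\,\Delta_{\min}
\ \ge\ \theta\,L(\phi^p)\,\dot\Delta_{\max},
\end{equation}
then $\rho_i\ge\theta$ for every $i$. Moreover, Requirement~\ref{req} holds
in each of the following cases:

(a) the inequality (\ref{eq:det}) is strict;

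(b) $s\ge1$ and the optimal vectors $\bD^T\bc_i^*$ are unique.
\end{theorem}

Uniqueness is automatic for $p>1$ by strict convexity. For $p=1$ it is
implicit in~\cite{rahmani}, which speaks of \emph{the} optimal point. That
paper asserts Requirement~\ref{req} under (\ref{eq:det}) alone. The case left
over is equality in (\ref{eq:det}) with $s=0$, and there the assertion is
false.

\begin{remark}
Take three unit vectors in $\mathbb{R}^2$ with $\bd_1+\bd_2+\bd_3=0$, each
forming its own cluster. Then $s=0$, $\phi=1/2$ and
$\Delta_{\min}=\dot\Delta_{\max}=1$, so (\ref{eq:det}) holds with equality
for $\kappa=2^p$. If $\bc^T\bd_1=1$, then $\bc^T\bd_2+\bc^T\bd_3=-1$, and the
least value of $|\bc^T\bd_2|^p+|\bc^T\bd_3|^p$ is $2^{1-p}$. Hence
$\rho_1=1/(1+2^{1-p})=\theta$, and the strict inequality of
Requirement~\ref{req} fails.
\end{remark}

\subsection{Probabilistic Guarantees}
As in~\cite{rahmani}, the probabilistic results concern $p=2$, and the data
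points are not normalized.

\begin{assumption}\label{as:points}
Given the subspaces, the entries of all the vectors $\alpha_i$ and $\beta_i$
are independent standard Gaussian variables.
\end{assumption}

\begin{assumption}\label{as:spaces}
Given $\calS$, the subspaces $\dot\calS_j$ are independent and uniformly
distributed among the $q$-dimensional subspaces of $\calS^\perp$.
\end{assumption}

The variance in~\cite{rahmani} is $1/r$, but rescaling $\bD$ does not change
$\bA$. Assumption~\ref{as:spaces} is also what results from drawing the
components uniformly in $\mathbb{R}^{M_1}$ and then making them orthogonal
to $\calS$, as Data Model 1 requires.

The next lemma takes the place of matrix concentration.

\begin{lemma}\label{lm:chi}
Under Assumption~\ref{as:points}, with $p=2$, each $Z_i$ has the law of
$\chi^2_n$.
\end{lemma}

Fix $0<\delta<1$, and define $t=\log(2M_2/\delta)$ and
\begin{gather*}
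\ell(x)=x-2\sqrt{xt},\qquad h(x)=x+2\sqrt{xt}+2t,\\
\sigma(x,y)=\frac{\ell(x)}{\ell(x)+h(y-x)} .
\end{gather*}
The last quantity is $\sigma_l(\frac xy,\delta)$ in~\cite{rahmani}. We assume
$q>4t$, which says that $\sigma(q,r)$ is positive. The same assumption is
made in the proof of \cite[Theorem 3]{rahmani}.

\begin{theorem}\label{thm:rand}
Suppose that Assumption~\ref{as:points} holds, $p=2$ and $q>4t$. Consider
the condition
\begin{equation}\label{eq:rand}
\sigma(q,r)\,\ell(n)\ \ge\ \theta\,h\big(q+nL(\psi)\big).
\end{equation}

(a) For fixed subspaces, if (\ref{eq:rand}) holds with $\psi=\phi^2$, then
Requirement~\ref{req} fails with probability at most $2\delta$.

(b) Under Assumption~\ref{as:spaces}, if (\ref{eq:rand}) holds with
$\psi=3q/(M_1-s)$, then Requirement~\ref{req} fails with probability at most
$5\delta/2$.
\end{theorem}

The conditions in~\cite{rahmani} involve an explicit constant $c_\delta\ge3$
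and the quantities
\[
\eta_x=\max\Big\{\frac{4h(x)}{3x}\log\frac{2xm}{\delta},\
\frac2x\sqrt{n(x+3)\log\frac{2xm}{\delta}}\Big\}.
\]

\begin{corollary}[cf.\ {\cite[Theorems 3 and 4]{rahmani}}]\label{cor:orig}
Theorem~\ref{thm:rand} remains true if (\ref{eq:rand}) is replaced by
\begin{equation}\label{eq:orig}
\sigma(q,r)\,(n-r\eta_r)\ \ge\ \theta\,L(\psi)\,(n+q\eta_q),
\end{equation}
with $\psi=\phi^2$ in (a) and $\psi=c_\delta q^2/M_1$ in (b).
\end{corollary}

Condition (\ref{eq:orig}) is the condition of~\cite{rahmani} multiplied by
$r$. The failure probabilities given there are $5\delta$ and $6\delta$.

\begin{remark}
Condition (\ref{eq:orig}) forces $n>4r\log(2rm/\delta)$, whereas
(\ref{eq:rand}) can hold with $n=r$. Indeed, let $q\ge16t$. Then
$\ell(x)\ge x/2$ and $h(x)\le2x$ for $x\ge q$, and
$\sigma(q,r)\ge\ell(q)/h(r)\ge q/(4r)$. Since $q\le nL(\psi)$ and
$\theta L(\psi)\le\kappa(1/m+\psi)$, condition (\ref{eq:rand}) follows from
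\[
\frac qr\ \ge\ 32\,\kappa\Big(\frac1m+\psi\Big).
\]
\end{remark}

\subsection{With the Innovation Assumption}
The two further guarantees for MFC and iPursuit in~\cite{rahmani} follow from
another choice of $\bu$ in (\ref{eq:key}). Let $\bQ_k$ be the orthogonal
projector onto $(\sum_{j\ne k}\calS_j)^\perp$. Let $\gamma$ be the smallest
singular value of $\bQ_k\dU_k$, minimized over $k$. Assumption 3
of~\cite{rahmani} says that $\gamma>0$.

\begin{theorem}[cf.\ {\cite[Theorems 5 and 6]{rahmani}}]\label{thm:inn}
(a) If
\[
\gamma^p\min_i\frac{\|\beta_i\|_2^p}{\|\bd_i\|_2^p}\,\Delta_{\min}
\ \ge\ \theta\,\dot\Delta_{\max},
\]
then $\rho_i\ge\theta$ for every $i$. Requirement~\ref{req} holds if the
hypothesis is strict or the optimal vectors $\bD^T\bc_i^*$ are unique.

(b) Suppose that Assumptions~\ref{as:points} and~\ref{as:spaces} hold, $p=2$,
and $\vartheta=M_1-s-q(m-1)>q>4t$. If
\[
\sigma(q,r)\,\sigma(\vartheta,M_1)\,(n-r\eta_r)\ \ge\ \theta\,(n+q\eta_q),
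\]
then Requirement~\ref{req} fails with probability at most $3\delta$.
\end{theorem}

\subsection*{Conclusion}
Requirement~\ref{req} is a condition on one column at a time, so it can be
verified without estimates that are uniform over directions. For Gaussian
data, a column is controlled by four scalar variables, and random subspaces
add a fifth. Bounding these variables directly shortens the proof and
strengthens the guarantee.

\appendices
\section{Proofs of the Main Results}
Fix $i$ and write $k=k_i$. When $\beta_i\ne0$, define
\[
\bu_i=\frac{\dU_k\beta_i}{\|\beta_i\|_2},\qquad
\Lambda(\bu)=\sum_{j=1}^m\|\dU_j^T\bu\|_2^p .
\]
The unit vector $\bu_i$ is orthogonal to $\calS$, and it satisfies
$\bu_i^T\bd_i=\|\beta_i\|_2$ and $\Lambda(\bu_i)\le L(\phi^p)$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lm:key}}\\
The projection of $\|\bd_i\|_2\,\bc_i^*$ onto $\calS_k$ is feasible in the
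definition of $Z_i$, and $\bu/(\bu^T\bd_i)$ is feasible in (\ref{eq:opt}).
Hence
\begin{equation}\label{eq:two}
\|\bD_k^T\bc_i^*\|_p^p\ge\frac{Z_i}{\|\bd_i\|_2^p},\qquad
\|\bD^T\bc_i^*\|_p^p\le\frac{\|\bD^T\bu\|_p^p}{|\bu^T\bd_i|^p}.
\end{equation}
Dividing gives (\ref{eq:key}).\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:det}}\\
Condition (\ref{eq:det}) forces $\beta_i\ne0$. Every vector that is feasible
for $Z_i$ has length at least $1$, so $Z_i\ge\Delta_{\min}$. For
$\bu\perp\calS$,
\begin{equation}\label{eq:up}
\|\bD^T\bu\|_p^p=\sum_j\|\dD_j^T\dU_j^T\bu\|_p^p
\le\dot\Delta_{\max}\,\Lambda(\bu).
\end{equation}
Thus (\ref{eq:key}) with $\bu=\bu_i$ gives
\[
\rho_i\ \ge\ \frac{\|\beta_i\|_2^p}{\|\bd_i\|_2^p}\cdot
\frac{\Delta_{\min}}{\dot\Delta_{\max}L(\phi^p)}\ \ge\ \theta .
\]
This proves the first assertion and (a).

For (b), suppose that $\rho_i=\theta$, so that every step above is an
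equality. By the second equality in (\ref{eq:two}),
$\bv=\bu_i/\|\beta_i\|_2$ is optimal, and uniqueness gives
$\bD^T\bv=\bD^T\bc_i^*$. The first equality then yields
\[
\Delta_{\min}/\|\bd_i\|_2^p=\|\bD_k^T\bv\|_p^p
\ge\Delta_{\min}/\|\beta_i\|_2^p ,
\]
so $\|\beta_i\|_2=\|\bd_i\|_2$. Since $i$ attains the minimum in
(\ref{eq:det}), every $\alpha_j$ vanishes. The clusters span their subspaces,
so $s=0$, a contradiction.\hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{lm:chi}}\\
Condition on the subspaces and on $\bd_i$. Let $\be=\bd_i/\|\bd_i\|_2$, and
let $\bB$ consist of the other $n-1$ columns of $\bD_k$. The feasible set for
$Z_i$ is $\be+(\calS_k\cap\be^\perp)$, so
\[
Z_i=\|\bd_i\|_2^2+
\operatorname{dist}\big(\bB^T\be,\ \bB^T(\calS_k\cap\be^\perp)\big)^2 .
\]
Orthogonal components of a standard Gaussian vector are independent. Hence
$\bB^T\be$ is standard Gaussian in $\mathbb{R}^{n-1}$ and independent of the
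subspace $\bB^T(\calS_k\cap\be^\perp)$, which almost surely has dimension
$r-1$. The squared distance is therefore $\chi^2_{n-r}$, whatever $\bd_i$ is.
Adding $\|\bd_i\|_2^2\sim\chi^2_r$ gives $\chi^2_n$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:rand}}\\
For real $\nu\ge0$, call a random variable $W\ge0$ \emph{$\nu$-dominated} if
\[
\E e^{\lambda W}\le(1-2\lambda)^{-\nu/2}\qquad(0\le\lambda<1/2).
\]
The variable $\chi^2_\nu$ is $\nu$-dominated. For $0\le a\le1$, the variable
$a\chi^2_1$ is $a$-dominated, by concavity of $x\mapsto x^a$. The parameters
add under independent sums. We use the following Chernoff bound, proved in
Appendix~\ref{app:tail}.

\begin{lemma}\label{lm:tail}
If $W$ is $\nu$-dominated, then $\Prob[W\ge h(\nu)]\le e^{-t}$. If $\nu>4t$,
then $\Prob[\chi^2_\nu\le\ell(\nu)]\le e^{-t}$.
\end{lemma}

Given the subspaces and $\bu_i$, the terms of
\[
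\|\bD^T\bu_i\|_2^2=\|\beta_i\|_2^2+\sum_{j\ne i}(\bu_i^T\bd_j)^2
\]
are independent. The first is $\chi^2_q$, because the length of $\beta_i$ is
independent of its direction. The term with index $j$ has the law of
$\|\dU_{k_j}^T\bu_i\|_2^2\,\chi^2_1$. So the sum is conditionally
$(q+n\Lambda(\bu_i))$-dominated. By Lemmas~\ref{lm:chi} and~\ref{lm:tail},
each of the four inequalities
\begin{equation}\label{eq:four}
\begin{aligned}
\|\beta_i\|_2^2&>\ell(q), & \|\alpha_i\|_2^2&<h(s),\\
Z_i&>\ell(n), & \|\bD^T\bu_i\|_2^2&<h\big(q+n\Lambda(\bu_i)\big)
\end{aligned}
\end{equation}
fails with probability at most $e^{-t}=\delta/(2M_2)$. If all four hold and
$\Lambda(\bu_i)\le L(\psi)$, then (\ref{eq:key}) and (\ref{eq:rand}) give
\[
\rho_i>\frac{\sigma(q,r)\,\ell(n)}{h(q+nL(\psi))}\ge\theta .
\]
In case (a), $\Lambda(\bu_i)\le L(\psi)$ always holds, and a union bound over
$i$ finishes the proof.

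In case (b), put $N=M_1-s$ and condition on $\calS$, $\dot\calS_k$ and
$\bu_i$. The variables $w_j=\|\dU_j^T\bu_i\|_2^2$, $j\ne k$, are independent.
By rotation invariance, each has the law of $\|\bP\bg\|_2^2/\|\bg\|_2^2$,
where $\bg$ is standard Gaussian in $\mathbb{R}^N$ and $\bP$ is a fixed
orthogonal projector of rank $q$. Now
\[
N\,\frac{\|\bP\bg\|_2^2}{\|\bg\|_2^2}
=\E\Big[\|\bP\bg\|_2^2\ \Big|\ \frac{\bg}{\|\bg\|_2}\Big],
\]
so $Nw_j$ is $q$-dominated by Jensen's inequality. Hence
$N(\Lambda(\bu_i)-1)$ is $\nu$-dominated for $\nu=q(m-1)$. As $\nu>4t$, we
have $h(\nu)<3\nu$. Therefore $\Lambda(\bu_i)\le L(3q/N)$, except with
probability $e^{-t}$. The union bound is now $5M_2e^{-t}=5\delta/2$.
\hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:orig}}\\
We have $5<4t<q\le r\le n$. For $x\in\{q,r\}$ it follows that
$\log(2xm/\delta)>\log20>9/4$, so $x\eta_x\ge3\sqrt{nx}$. Hence
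\begin{equation}\label{eq:cmp}
\begin{aligned}
\ell(n)&\ge n-\sqrt{nq}\ge n-r\eta_r,\\
h(q+n)&\le n+\tfrac32q+\sqrt{2nq}\le n+q\eta_q .
\end{aligned}
\end{equation}
Also $h(q+nL)\le L\,h(q+n)$ for $L\ge1$. So (\ref{eq:orig}) implies
(\ref{eq:rand}) with the same $\psi$, which settles (a).

For (b), condition (\ref{eq:orig}) and $\theta>1/m$ give
\[
\psi/2\le\theta L(\psi)\le\sigma(q,r)\le q/r .
\]
Since $\psi\ge3q^2/M_1$, we get $M_1\ge3qr/2\ge2s$. Thus
$3q/(M_1-s)\le6q/M_1\le\psi$, and Theorem~\ref{thm:rand}(b) applies.
\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:inn}}\\
Take $\bu=\bQ_k\bu_i/\|\bQ_k\bu_i\|_2$. This vector is orthogonal to every
$\calS_j$ with $j\ne k$. Hence $\bu\perp\calS$, $\Lambda(\bu)\le1$ and
$\bu^T\bd_i=\|\beta_i\|_2\|\bQ_k\bu_i\|_2$.

(a) Since $\|\bQ_k\bu_i\|_2\ge\gamma$ and $Z_i\ge\Delta_{\min}$, inequalities
(\ref{eq:key}) and (\ref{eq:up}) give $\rho_i\ge\theta$, strictly if the
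hypothesis is strict. If $\rho_i=\theta$, then $\bu/(\bu^T\bd_i)$ is optimal.
Its share in the correct cluster is $1>\theta$, so the optimal vector is not
unique.

(b) Almost surely, the range of $\bQ_k$ is a $\vartheta$-dimensional subspace
of $\calS^\perp$. Given $\calS$ and $\bQ_k$, the vector $\bu_i$ is uniform on
the unit sphere of $\calS^\perp$. So $\|\bQ_k\bu_i\|_2^2$ has the law of
$X/(X+Y)$, with independent $X\sim\chi^2_\vartheta$ and
$Y\sim\chi^2_{M_1-s-\vartheta}$. By Lemma~\ref{lm:tail}, it exceeds
$\sigma(\vartheta,M_1)$, except with probability $2e^{-t}$. The vector $\bu$
is determined by the subspaces and $\bu_i$, and
$|\bu^T\bd_i|\le\|\beta_i\|_2$. So the proof of (\ref{eq:four}) applies with
$\bu$ in place of $\bu_i$. By (\ref{eq:key}) and (\ref{eq:cmp}),
\[
\rho_i>\sigma(q,r)\,\sigma(\vartheta,M_1)\,\frac{\ell(n)}{h(q+n)}\ge\theta
\]
for all $i$, except with probability $6M_2e^{-t}=3\delta$.\hfill$\square$

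\section{Proof of the Intermediate Result}\label{app:tail}
\noindent\textbf{Proof of Lemma~\ref{lm:tail}}\\
If $\nu=0$, then $W=0$ and there is nothing to prove. Let $\nu>0$, and recall
that $\E e^{\lambda\chi^2_\nu}=(1-2\lambda)^{-\nu/2}$ for all $\lambda<1/2$.
Markov's inequality with $\lambda=(1-1/x)/2$ bounds $\Prob[W\ge\nu x]$ for
$x>1$, and $\Prob[\chi^2_\nu\le\nu x]$ for $0<x<1$, by $(xe^{1-x})^{\nu/2}$.
Put $y=\sqrt{t/\nu}$ and take, respectively,
\[
x=1+2y+2y^2\le e^{2y},\qquad x=1-2y\le e^{-2y-2y^2}.
\]
In both cases $xe^{1-x}\le e^{-2y^2}$, so the bound is at most
$e^{-\nu y^2}=e^{-t}$.\hfill$\square$

\end{document}
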